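# The Speed Limits of Linear Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly a hierarchical adaptive system can correct a shock. We work in McCaul's scalar adaptive normal form, sample one majority verdict of $N$ agents at each census, and let it pass through an arbitrary linear time-invariant network of layers. The static attenuation that stabilises the original model needs at least order $\sqrt N$ censuses to correct a unit shock. We show that every network operating below its critical gain needs order $N^{1/4}$, whatever its depth, and that three layers attain this order at fixed tolerance. We then show that the unstable phase can be much faster. A network started on a two-cycle of amplitude $O(\sqrt{\ln N/N})$ regains that accuracy within $\exp(O(\sqrt{\ln N}))$ censuses, with high probability over a run of $N$ censuses. It uses exact arithmetic, and its transients may be as large as $N^{o(1)}$. Finally, we prove that every linear network resting on a two-cycle of this accuracy needs $\exp(\Omega(\sqrt{\ln N}))$ censuses.

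## I. Introduction: Recovery Time as a Phase Property

An institution steered by majority verdicts learns the direction of its error but not the size. Small corrections make it accurate and slow, while large corrections make it oscillate. Layers placed between the vote and the mandate offer a way to manage this conflict.

McCaul [1] formalised the problem as a feedback loop. A majority of $N$ agents supplies a gain of order $\sqrt N$, and above a critical gain the mandate falls into a two-cycle, the *ultraepistemic catastrophe*. Order $\log N$ attenuating layers restore stability, but they weaken every correction. That analysis treats particular chains of layers. It leaves open how much of the slowness is forced, and whether the stable phase is the best place to operate.

Related loops are familiar in engineering. A sign fed back through a linear filter is a delta modulator, where double integration is an old remedy for slow response [2]. Nonlinear controllers can instead adapt their step size or bisect [3,4]. Sigma-delta converters attain superpolynomial accuracy with linear filters [5,6], but they accumulate the analogue input before taking its sign. Our layers see only the verdicts, and the vote is the only nonlinearity.

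Section II defines a class of hierarchies containing the transmission chains of Ref. [1]. Sections III and IV show that the optimal recovery exponent below the critical gain is $1/4$. They adapt the gain-margin method [7,8] and Nesterov's momentum [9] to a saturating, noisy verdict.

Our main results concern the other side of the boundary. Section V constructs a hierarchy in the catastrophic phase which is accurate to nearly $N^{-1/2}$ and recovers faster than any power of $N$. Section VI shows that its recovery time is optimal for a two-cycle, up to a constant in the exponent. We know of no earlier bound of either kind for a linear loop that observes only signs. Section VII concludes, and the appendices contain the proofs.

## II. The Normal Form with Linear Layers

We add an environment $d_k$ to the scalar model of Ref. [1]. The state $x_k$, mandate $\theta_k$ and mismatch $e_k$ obey

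$$
x_{k+1}=rx_k+(1-r)s\theta_k,\qquad e_k=x_{k+1}-b\theta_k+d_k, \tag{1}
$$

with $0<r<1$ and $b>s>0$. At census $k$, each of $N$ agents independently returns a sign of mean $\tanh(\beta e_k)$. The *verdict* $Y_k=\pm1$ is their majority. Its mean has slope $G_N\sim\beta\sqrt{2N/\pi}$ at zero mismatch [1]. Throughout, $N$ is odd and large, and $r,s,b,\beta$ are fixed.

A *linear hierarchy* is a finite system

$$
\mathbf z_{k+1}=A\mathbf z_k+\mathbf b_{\rm in}Y_k,\qquad \theta_k=\mathbf c^\top\mathbf z_k, \tag{2}
$$

with a deterministic initial state $(x_0,\mathbf z_0)$. Each coordinate of $\mathbf z$ is a layer. The real coefficients and the number of layers may depend on $N$. By linearity,

$$
e_k=d_k+f_k-\sum_{j=1}^k g_jY_{k-j}, \tag{3}
$$

where $f_k$ is the response to the initial state and $g(\zeta)=\sum_{j\ge1}g_j\zeta^j$ is rational.

One layer suffices to cancel the macroscopic relaxation. Let it hold a copy $\hat x_k$ of the state, updated as in Eq. (1). Given any linear output $y_k$ of the other layers, put $\theta_k=(y_k+r\hat x_k)/D_1$, where $D_1=b-(1-r)s$. If $\hat x_0=x_0$, then

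$$
e_k=d_k-y_k. \tag{4}
$$

The coordinates $x-\hat x$ and $\hat x$ add only the multipliers $r$ and $rb/D_1$, both in $(0,1)$. Our constructions therefore specify $y_k$.

We call a hierarchy *subcritical* if the linear loop obtained by setting $Y_k=\kappa e_k$ has spectral radius below one for every $0<\kappa\le G_N$. This is the stable phase $0<K_N<K_c$ of Ref. [1], with the critical gain understood as the first gain at which stability is lost.

A *shock* changes the environment from $0$ to a constant $d$ at a census $k_0\ge0$. A hierarchy *recovers by deadline $H$ at tolerance $\varepsilon$* if, for every $k_0$ and every $\varepsilon\le|d|\le1$, with probability at least $1/2$,

$$
|e_k|\le\varepsilon\quad\text{for all }k\le N\text{ outside the window }k_0\le k<k_0+H. \tag{5}
$$

Here $H$ is a positive integer, and $k_0>N$ gives an undisturbed run. The hierarchy *rests on a two-cycle* if, on the same event, its verdicts alternate before the window and after it. The phase of the alternation is allowed to change.

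Finally, put $\delta=3\beta^{-1}\sqrt{\ln N/N}$. Call a run *reliable* if $Y_k=\operatorname{sgn}e_k$ whenever $k\le N$ and $|e_k|\ge\delta$. An agent's sign $\sigma$ satisfies $\mathbb E\exp(-\beta e_k\sigma)=1/\cosh(\beta e_k)$, so a wrong verdict has conditional probability at most $\cosh(\beta e_k)^{-N}$. A run is therefore reliable with probability $1-O(N^{-3})$.

## III. Result I: Stability Imposes a Fourth-Root Limit

The statically attenuated loop of Ref. [1] is stable only if each verdict moves the mandate by less than $K_c/G_N$. Then $|g_j|<bK_c/G_N$, and Eq. (3) shows that a unit shock takes $\Omega(\sqrt N)$ censuses to correct. More general layers can let the effect of a verdict grow with its age, but stability limits this growth.

**Theorem 1.** *Every subcritical linear hierarchy satisfies $|g_j|\le4j/G_N$. If it recovers at a tolerance $\varepsilon\le1/2$, then*

$$
H\ge\tfrac12\big(\sqrt{G_N}-1\big)=\Omega(N^{1/4}). \tag{6}
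$$

*Moreover, after one of the shocks $d=\pm1$ at $k_0=0$, it has $|e_k|\ge1/2$ at no fewer than $(\sqrt{G_N}-1)/4$ censuses, whatever the verdicts.*

Appendix A gives the proof. As in Tannenbaum's argument [7,8], stability over an interval of gains forces the transfer function to omit a ray. The depth of the hierarchy never enters.

## IV. Result II: Three Layers Attain the Limit

Put $\gamma=1/(2\sqrt{G_N})$ and $\mu=1-\gamma$. Starting from rest, let

$$
v_{k+1}=\mu(v_k+Y_k),\qquad u_{k+1}=\mu\big(u_k+v_k+\tfrac12Y_k\big),\qquad y_k=\frac{u_k+2v_k}{G_N}. \tag{7}
$$

The layers act as a velocity and a position. As in Nesterov's method [9], the population judges an extrapolated position. Together with $\hat x$, there are three layers.

**Theorem 2.** *The hierarchy (7) is subcritical. There is a constant $C$ such that, at every tolerance $C\ln N/\sqrt N\le\varepsilon\le1/2$, it recovers by a deadline $H=O(N^{1/4}\ln(1/\varepsilon))$.*

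Appendix B proves this for the sampled loop. Equation (6) is thus sharp up to a constant at fixed tolerance, and up to a logarithm at the finest tolerance stated.

## V. Result III: The Catastrophic Phase Recovers Faster

Any further improvement in the exponent requires crossing the critical gain.

**Theorem 3.** *For every integer $1\le m\le\ln N$, there is a linear hierarchy with $O(H)$ layers that rests on a two-cycle and recovers at tolerance $6\delta$ by a deadline*

$$
H=O\big(m\,25^mN^{1/(2m)}\ln N\big). \tag{8}
$$

*On every reliable run, Eq. (5) holds and $|e_k|=O(H^2)$ for all $k\le N$. The matched state of its mean dynamics has a real multiplier below $-1$. Taking $m=\lceil\sqrt{\ln N/(2\ln25)}\rceil$ gives*

$$
H\le\exp\big(2.6\sqrt{\ln N}\big). \tag{9}
$$

Already $m=3$ gives $O(N^{1/6}\ln N)$, which is below the subcritical limit. The advantage persists when transients are counted. For the choice in Eq. (9), the squared mismatch summed over the window is $O(H^5)=N^{o(1)}$. By Theorem 1, some shock costs every subcritical hierarchy $\Omega(N^{1/4})$.

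The construction, given in Appendix C, makes the population carry out a binary search. At rest, the output alternates just above and just below the environment. A shock breaks the alternation, and a fixed delay line turns this break into a schedule of comparisons. The idea of running a circuit on one time-invariant threshold element appears in Joshi et al. [10]. Here the circuit must also start itself, measure an analogue quantity and fall silent.

The main difficulty is retaining the answer. A single counter with steps of size $\delta$ moves only $O(H\delta)$ before the deadline. We use a chain of counters instead, and write to it with Prouhet's patterns [11,12],

$$
\prod_{l=1}^m\big(1-\zeta^{n5^l}\big),\qquad n\text{ odd}. \tag{10}
$$

Such a pattern returns the first $m$ counters to zero and leaves an amount proportional to $n^m$ in the next. Its duration is only proportional to $n$.

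This is an asymptotic existence result, and the design is fragile. It starts on its two-cycle, uses exact arithmetic and depends on the verdicts being exactly $\pm1$. We claim no recovery after an unreliable verdict, or for the mean dynamics.

## VI. Result IV: An Arithmetic Limit on the Two-Cycle

The patterns (10) have $2^m$ terms, so increasing $m$ eventually slows the correction. No other design avoids this cost.

**Theorem 4.** *If a linear hierarchy rests on a two-cycle and recovers by deadline $H$ at tolerance $\varepsilon$, then*

$$
(H+1)^{2+\log_2H}\ge\min\Big\{\frac1{8\varepsilon},\frac N{12}\Big\}. \tag{11}
$$

*In particular, at tolerance $6\delta$ it has $H\ge\exp(0.58\sqrt{\ln N})$.*

The theorem places no restriction on depth, weights, stability or transients. Appendix D encodes the departures from alternation in an integer polynomial. Storing both large and small shocks forces a zero of high order $m$ at $\zeta=1$. The value at $\zeta=-1$ counts the departures and must be divisible by $2^m$. This last observation is familiar from polynomials with coefficients in $\{0,1\}$ [12].

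**Table I.** Recovery at tolerance $C\ln N/\sqrt N$.

| Linear hierarchy | Necessary deadline | Attained deadline |
|---|---|---|
| Static attenuation [1] | $\Omega(N^{1/2})$ | not considered here |
| Subcritical | $\Omega(N^{1/4})$ | $O(N^{1/4}\ln N)$ |
| Resting on a two-cycle | $\exp(0.58\sqrt{\ln N})$ | $\exp(2.6\sqrt{\ln N})$ |

## VII. Conclusion

The conflict between stability and responsiveness identified in Ref. [1] holds for all subcritical linear hierarchies, with optimal exponent $1/4$. Cycling, however, need not mean poor performance. A small two-cycle supports nearly the full accuracy of the majority, and its optimal recovery time is $\exp(\Theta(\sqrt{\ln N}))$.

The constant in this exponent remains open. So does the optimum for hierarchies that are not subcritical and rest on other patterns. For these we have only the counting bound $H\ge\log_2(1/\varepsilon)-O(1)$, which holds because $H$ verdicts select among at most $2^H$ corrections.

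## Appendix A: Growth of a Subcritical Response

Set $Y_k=\kappa e_k$, start from the zero state and apply a unit pulse in $d_k$. The mismatch has generating function $1/(1+\kappa g)$. Subcriticality makes this analytic in the open unit disc for all $0<\kappa\le G_N$. Hence $g$ omits the ray $(-\infty,-1/G_N]$ there. It also has no pole there, since near a pole it would take every sufficiently large value.

We can therefore write $1+G_Ng=\phi^2$, with $\phi$ analytic in the disc, $\operatorname{Re}\phi>0$ and $\phi(0)=1$. Carathéodory's lemma [13] states that the Taylor coefficients of any such function satisfy $|\phi_j|\le2$. Squaring gives

$$
G_N|g_j|\le4+4(j-1)=4j.
$$

For a shock at $k_0=0$, Eq. (3) now yields

$$
|e_k-d-f_k|\le2k(k+1)/G_N. \tag{A1}
$$

If $H>N$, Eq. (6) is immediate. Otherwise take successful runs for $d=1$ and $d=-1$. Their mismatches at census $H$ differ by at most one. Equation (A1) then gives $4H(H+1)\ge G_N$, which implies Eq. (6).

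The right side of Eq. (A1) is at most $1/2$ for at least $(\sqrt{G_N}-1)/2$ values of $k$. For one choice of $d=\pm1$, at least half of them have $df_k\ge0$. At those censuses $|e_k|\ge1/2$. ∎

## Appendix B: Energy Decay in the Three-Layer Hierarchy

### Linear stability

Put $Y_k=-\kappa y_k$ in Eq. (7), and let $c=\kappa/G_N\in(0,1]$. The multipliers are $\mu$ times the roots of

$$
\lambda^2-(2-\tfrac52c)\lambda+1-\tfrac32c.
$$

This polynomial equals $c>0$ at $1$ and $4-4c\ge0$ at $-1$, and its constant term has modulus below one. Its roots therefore lie in the closed unit disc. Since $\mu<1$, the hierarchy is subcritical.

### Recovery

Fix a reliable run and a constant environment $|d|\le1$. A constant input $\bar Y$ has equilibrium $\bar v=\mu\bar Y/\gamma$, $\bar u=\mu(\bar v+\bar Y/2)/\gamma$. Choose $\bar Y$ so that $\bar u+2\bar v=G_Nd$. Then $|d|\ge4\mu^2|\bar Y|$, so $|\bar Y|\le1/2$.

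Write $p=\bar u-u$, $q=v-\bar v$ and $F=Y-\bar Y$. The mismatch is $e=(p-2q)/G_N$. One census sends $(p,q)$ to $\mu(p',q')$, where

$$
p'=p-q-F/2,\qquad q'=q+F.
$$

Define the energy

$$
\mathcal E(p,q)=|p|-\bar Yp+q^2/2\ \ge\ (|p|+q^2)/2.
$$

It satisfies $\mathcal E(\mu p',\mu q')\le\mu\mathcal E(p',q')$. Since $(q'^2-q^2)/2=-F(p'-p)$,

$$
\mathcal E(p',q')-\mathcal E(p,q)=|p'|-|p|-Y(p'-p).
$$

This can be positive only if $Yp'<0$ and $Y(p'-p)<0$. Suppose $Y=1$, the other case being symmetric. The two conditions give $p<q+1$ and $q>-1$, while reliability gives $p>2q-G_N\delta$. Together they force $|p|,|q|\le G_N\delta+2=O(\sqrt{\ln N})$. Consequently, for a constant $C_1$,

$$
\mathcal E_{k+1}\le\max\{\mu\mathcal E_k,\ C_1\ln N\}.
$$

The energy starts at zero, so it stays below $C_1\ln N$ before the shock. At all times $|v|\le1/\gamma$ and $|u|\le2/\gamma^2$, and the same bounds hold for $\bar v,\bar u$. The energy just after the shock is therefore $O(G_N)$. Using $|e|\le(2\mathcal E+1)/G_N$, we obtain

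$$
|e_{k_0+t}|=O\big(\mu^t+\ln N/\sqrt N\big),
$$

which proves Theorem 2. ∎

## Appendix C: Binary Search with Linear Layers

### Words and steps

Let

$$
\mathcal W_0=\Big\{\sum_{l=1}^m\epsilon_l5^l:\epsilon_l\in\{0,1\}\Big\},\qquad t_*=\max\mathcal W_0,\qquad Q=5^{m+1}>4t_*.
$$

Assign to each odd $n\ge4m+1$ the step $\delta\,(n/(4m+1))^m$. Starting from $4m+1$, repeatedly pass from $n$ to the largest odd $n'$ with $(n'/n)^m\le2$. Stop when the step first reaches $2$. Since $(1+2/n')^m<\exp(1/2)$, each passage multiplies the step by more than $2\exp(-1/2)>1.2$.

List the resulting integers as $n_1>\dots>n_J=4m+1$, with steps $\Delta_i$. Then

$$
2\le\Delta_1<4,\quad \Delta_i\le2\Delta_{i+1},\quad \Delta_J=\delta,\quad J=O(\ln N),\quad n_1=O(mN^{1/(2m)}).
$$

Put $\ell=Qn_1t_*$ and $\Lambda=(4J+1)\ell$. For $1\le i\le J$, define the *word* with *head* $h_i=4i\ell$ by

$$
\mathcal W_i=h_i+Qn_i\mathcal W_0,\qquad \mathcal W=\bigcup_{i=1}^J\mathcal W_i.
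$$

All elements of $\mathcal W$ are multiples of $Q$ in $(\ell,\Lambda]$. Two of them differ by at most $\ell$ exactly when they belong to the same word. Let $S=(J+1)2^m$ be the size of $\mathcal W_0\cup\mathcal W$, and put $Z=12(S+1)$.

### Weights

For lags $2\le j\le2\Lambda$, define $w_j$ as follows.

1. Set $w_j=12$ if $j\in\mathcal W_0-\mathcal W_0$, or if $Q\mid j$ and $j\le\ell$.
2. Set $w_j=0$ if $Q\mid j$ and $\ell<j\le\Lambda$, or if $t-t_*<j<t$ for some $t\in\mathcal W$.
3. Set $w_{h_i-t_*}=3\delta-\Delta_i$, and $w_{t-t_*}=-6$ for every other $t\in\mathcal W$.
4. Set $w_j=-Z$ otherwise.

Call the lags in the first three cases *open* and those in the fourth *closed*. The cases are disjoint. Indeed, the open lags up to $t_*$ are exactly the positive elements of $\mathcal W_0-\mathcal W_0$. Those above $t_*$ have residues $0,-1,\dots,-t_*$ modulo $Q$, and residue $-t_*$ occurs only in case 3.

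Set $w_j=0$ for $j>2\Lambda$, and

$$
\eta=\delta(Qn_J)^{-m}5^{-m(m+1)/2},\qquad w_1=12\delta-2^{-m-1}\eta-\sum_{j\ge2}w_j. \tag{C1}
$$

All lags in $(\Lambda,2\Lambda]$ are closed, and $\Lambda\ge S+2$. Therefore

$$
w_1\ge(Z-12)\Lambda\ge ZS+12,\qquad w_1=O(S\Lambda). \tag{C2}
$$

### The hierarchy

The first layer is the counter $X_k=-\frac14+\frac12\sum_{j=0}^kY_j$. The output $y$ is obtained by passing $X$ through the strictly causal filter

$$
\Gamma(\zeta)=\frac{\eta\zeta}{(1-\zeta)^{m+1}}-\sum_jw_j(-\zeta)^j,
$$

which consists of $m+1$ counters and $2\Lambda$ delay stages. Start the filter on its periodic response to the input $(-1)^k/4$. Equation (C1) gives $\Gamma(-1)=-12\delta$, so this response is $-3\delta(-1)^k$.

Write $\xi_k=X_k-(-1)^k/4$, with $\xi_k=0$ for $k<0$. Then $\xi_k-\xi_{k-1}=(Y_k-(-1)^k)/2$, and Eq. (4) becomes

$$
e_k=d_k-\Theta_k+3\delta(-1)^k+\sum_j(-1)^jw_j\xi_{k-j},\qquad
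\Theta(\zeta)=\frac{\eta\zeta\,\xi(\zeta)}{(1-\zeta)^{m+1}}. \tag{C3}
$$

We call $\Theta_k$ the stored level. A *departure* is a census with $Y_k=-(-1)^k$. A departure with $\xi_{k-1}=0$ is a *spike*, and gives $\xi_k=-(-1)^k$. A second departure immediately afterwards, an *echo*, resets $\xi$ to zero.

### Rest and the first spike

Fix a reliable run. Call the hierarchy *idle* if the last $2\Lambda$ values of $\xi$ vanish and $\Theta$ would remain constant without further departures. It starts idle with $\Theta=0$. If it is idle and $|d_k-\Theta|\le2\delta$, Eq. (C3) gives

$$
\delta\le(-1)^ke_k\le5\delta.
$$

The verdicts then alternate and the hierarchy remains idle.

After a shock of size at least $6\delta$, we have $4\delta\le|d-\Theta|\le3$. Let $\varsigma$ be the sign of $d-\Theta$. By Eq. (C3), the first spike occurs at the census $k_1\in\{k_0,k_0+1\}$ with $-(-1)^{k_1}=\varsigma$.

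Use local time $t=k-k_1$ and the remaining error $E_t=\varsigma(d-\Theta_k)$. As long as spikes are followed by echoes, $\xi$ equals $\varsigma(-1)^t$ at spikes and zero elsewhere. Hence

$$
V_t:=-(-1)^ke_k=(-1)^tE_t-3\delta+\sum_{\text{spikes }t'<t}w_{t-t'}. \tag{C4}
$$

A departure is forced if $V_t\ge\delta$ and excluded if $V_t\le-\delta$.

Because $h_i$ is even and $Qn_i5^l$ is odd, spikes on the whole of $\mathcal W_i$ contribute

$$
\frac{\varsigma\eta\,\zeta^{h_i+1}}{1-\zeta}\prod_{l=1}^m\frac{1-\zeta^{Qn_i5^l}}{1-\zeta} \tag{C5}
$$

to the stored level. The product is a polynomial with nonnegative coefficients and degree $Qn_it_*-m$. The word therefore lowers $E$ monotonically by a total of $\Delta_i$, and the change is complete by its last element. Similarly, $\mathcal W_0$ lowers $E$ by at most $\delta$. By causality, these formulas also apply while a word is in progress.

### The burst

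We prove the following by induction on time.

- Every spike is followed by an echo.
- The spikes are exactly the elements of $\mathcal W_0$ and of those words whose head is a spike.
- The remaining error satisfies $-\delta\le E_t\le3$.

Under the last hypothesis, the first two terms of Eq. (C4) total at most $4$ in modulus. A weight sum of at least $5$ thus forces a departure, and a sum of at most $-5$ excludes one.

*Echoes.* If $t-1$ is a spike, the sum is at least $w_1-ZS\ge12$, so an echo occurs. Such a $t$ is not in $\mathcal W_0\cup\mathcal W$, whose elements are multiples of five. In all the remaining cases lag one is absent. A single closed lag then makes the sum at most $12S-Z=-12$.

*Times in $\mathcal W_0$.* For $t>0$, every earlier spike contributes $12$, so $t$ is a spike.

*Times in $\mathcal W_i$, $i\ge1$.* The spike at $t_*$ contributes the weight in case 3. All other spikes outside $\mathcal W_i$ contribute zero, and earlier spikes in $\mathcal W_i$ contribute $12$ each. For $t\ne h_i$, the sum is at least $6$ if the head was a spike, and equals $-6$ otherwise. The word therefore follows its head. At the head,

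$$
V_{h_i}=E_{h_i}-\Delta_i. \tag{C6}
$$

A spike there requires $E_{h_i}-\Delta_i>-\delta$. Together with Eq. (C5), this preserves the bounds on $E$.

*Other times $t\le2\Lambda$.* We find a closed lag. If $t$ itself is closed, use the spike at $0$. Otherwise there are two cases.

- If $t\le t_*$, then $t=\sum\epsilon_l5^l$ with $\epsilon_l\in\{0,\pm1\}$ and leading digit $1$. Since $t\notin\mathcal W_0$, some $\epsilon_l=-1$. The number $t-5^l$ is positive and has a digit $-2$ in its unique base-five expansion with digits $-2,\dots,2$. The lag from the spike at $5^l$ is therefore closed.
- If $t>t_*$, then $t\equiv-a\pmod Q$ with $0\le a\le t_*$, and so $t-t_*>t_*$. If $t-t_*$ were also open, its residue $-a-t_*$ would force $a=0$ and case 3. This would give $t\in\mathcal W$. The lag from the spike at $t_*$ is therefore closed.

*Times $t>2\Lambda$.* The last spike occurred at some $t'\le\Lambda$. Its lag is closed up to time $t'+2\Lambda$, after which the hierarchy is idle.

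### The outcome

Before the head $h_i$ we have $-\delta\le E\le2\Delta_i+\delta$. This holds for $i=1$ because $\Delta_1\ge2$. If the head is a spike, the word subtracts $\Delta_i$. If it is not, Eq. (C6) gives $E<\Delta_i+\delta$. In either case we are left with $-\delta\le E\le\Delta_i+\delta$, which gives the claim for $i+1$.

After the last word, $|E|\le2\delta$. The hierarchy is therefore back at rest by the deadline $H=3\Lambda+2$, which gives Eq. (8). Equations (C2) and (C4) bound the mismatch by $O(S\Lambda)=O(H^2)$. The stated choice of $m$ gives

$$
\ln H\le\sqrt{2\ln25\,\ln N}+O(\ln\ln N),
$$

and hence Eq. (9).

Finally, $g(\zeta)=\Gamma(\zeta)/(2(1-\zeta))$ has $g(0)=0$ and $g(-1)=-3\delta$. Since $G_N\delta\to\infty$, the function $1+G_Ng$ has a zero in $(-1,0)$. Its reciprocal is a multiplier below $-1$. ∎

## Appendix D: Divisibility and the Recovery Deadline

Put $B=(H+1)^{1+\log_2H}\ge2$, and suppose that Eq. (11) fails. Then

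$$
8\varepsilon B<1,\qquad N>12B(H+1). \tag{D1}
$$

Choose three runs on which Eq. (5) and the alternation condition hold. Run $0$ is undisturbed, so $Y^{(0)}_k=\varsigma(-1)^k$ for some sign $\varsigma$. Runs $1$ and $2$ have shocks $d^{(1)}=1$ and $d^{(2)}=3\varepsilon$ at $k_0=0$.

### Departures as polynomials

For $i=1,2$, let $\nu_{i,k}$ be the indicator of $Y^{(i)}_k\ne Y^{(0)}_k$. It is constant for $H\le k\le N$, and we extend it by that constant. Define the formal series

$$
\psi_i(\zeta)=\sum_{k\ge0}\nu_{i,k}(-\zeta)^k,\qquad \rho_i=-2\varsigma\,g\,\psi_i.
$$

By Eq. (3), the coefficients of $\rho_i$ are $\rho_{i,k}=d^{(i)}+e^{(0)}_k-e^{(i)}_k$ for $k\le N$. Thus

$$
|\rho_{i,k}-d^{(i)}|\le2\varepsilon\qquad(H\le k\le N). \tag{D2}
$$

In particular, $\psi_i\ne0$. The series $U_i=(1+\zeta)\psi_i$ has coefficients $(-1)^k(\nu_{i,k}-\nu_{i,k-1})$, where $\nu_{i,-1}=0$. It is therefore a nonzero polynomial of degree at most $H$, with coefficients in $\{0,\pm1\}$.

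### The order of vanishing

If an integer polynomial is divisible by $(1-\zeta)^m$, the quotient has integer coefficients. Its value at $-1$ is then divisible by $2^m$. There are two cases.

- If $\nu_{i,k}$ is eventually $0$, then $\psi_i$ is an integer polynomial with $1\le\psi_i(-1)\le H$.
- If $\nu_{i,k}$ is eventually $1$, then $U_i(-1)=1$.

In both cases $U_i$ vanishes at $1$ to order at most $\log_2H$.

Let $m$ be the smaller of the orders of $U_1$ and $U_2$, and put $P_i=U_i/(1-\zeta)^m$. The integers $P_1(1)$ and $P_2(1)$ are not both zero. Division by $1-\zeta$ takes partial sums of coefficients, so it multiplies the sum of their moduli by at most $H$. For each $P_i$, this sum is at most $(H+1)^{m+1}\le B$.

### Comparing the two shocks

Both responses come from the same filter $g$, so

$$
P_2\rho_1=P_1\rho_2. \tag{D3}
$$

Let $\bar\rho_i$ be the mean of $\rho_{i,k}$ over $2H\le k\le N$. By Eq. (D1), this window has $n>8BH$ terms. By Eq. (D2), moving it back by at most $H$ places changes the mean by at most $4\varepsilon H/n$. Averaging the coefficients of Eq. (D3) over the window gives

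$$
|P_2(1)\bar\rho_1-P_1(1)\bar\rho_2|\le8\varepsilon BH/n<\varepsilon. \tag{D4}
$$

Equation (D2) also gives $\bar\rho_1\ge1-2\varepsilon$ and $\varepsilon\le\bar\rho_2\le5\varepsilon$.

If $P_2(1)=0$, then $|P_1(1)|\ge1$, and the left side of Eq. (D4) is at least $\varepsilon$. This is a contradiction. Otherwise $|P_2(1)|\ge1$, and Eq. (D4) gives $1-2\varepsilon<5\varepsilon B+\varepsilon$. Hence $1<8\varepsilon B$, contradicting Eq. (D1). This proves Eq. (11).

At tolerance $N^{-1/2+o(1)}$, taking logarithms in Eq. (11) gives

$$
\ln H\ge\big(\sqrt{(\ln2)/2}-o(1)\big)\sqrt{\ln N},
$$

and $\sqrt{(\ln2)/2}>0.58$. ∎
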